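\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\ir}{\operatorname{IR}}

\title{Typical Inequality in a Bounded Budget Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the link budget in a network formation game must be before equality is typical among its equilibria. Consider the game of Ehsani et al.\ (SPAA '11) with $n$ agents and a common budget $1\le k\le (n-1)/2$, and choose an efficient Nash equilibrium uniformly at random. We prove that with high probability the ratio of the highest cost to the lowest is either $2-o(1)$ or $1+o(1)$. It jumps from the first value to the second at $k^*=\frac12\sqrt{n(\ln n-\ln\ln n)}$, within a window of width $o(\sqrt{n/\ln n})$. Below this window, one agent is adjacent to almost everyone. For $k\ge 0.4\sqrt{n\ln n}$, a range that contains the jump, the same holds when we sample from all Nash equilibria that waste no link, efficient or not.
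\end{abstract}

\section{Introduction}

A game with many Nash equilibria is usually judged by its extreme ones. The Price of Anarchy does this for social cost, and the Nash Inequality Ratio of Johnson and D'Souza \cite{JD} does it for the disparity between agents. Such measures do not say whether an extreme outcome is a rarity or describes nearly every equilibrium.

We study this distinction in the {\sc Undirected Bounded Budget Connections} (UBBC) game \cite{Ehsani}. Each of $n$ agents builds up to $k$ links and pays the sum of its distances to the others. Johnson and D'Souza construct efficient equilibria in which the highest cost is $2-k/(n-1)$ times the lowest, and they place the appearance of efficient equilibria with equal costs at budgets of order $\sqrt n$. Over a wide range of budgets, efficiency is thus compatible with both extremes. Their closing remarks suggest bounding the inequality of a random equilibrium. We take up that suggestion with a question that does not seem to have been considered:
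\begin{quote}
\emph{At what budget does equality become typical, and does it arrive gradually?}
\end{quote}

The answer is that it arrives abruptly, at
\[
k^*=\tfrac12\sqrt{n(\ln n-\ln\ln n)}.
\]
Fix $\varepsilon>0$. For $1\le k\le k^*-\varepsilon\sqrt{n/\ln n}$, almost every efficient equilibrium has a single hub whose cost is asymptotically half that of everyone else. For $k^*+\varepsilon\sqrt{n/\ln n}\le k\le(n-1)/2$, almost every efficient equilibrium has asymptotically equal costs. Intermediate levels of inequality are not typical at any budget, even inside the window.

The jump comes from a competition between two ways of bringing all pairs within distance two. Almost everyone may link to the same agent, or the links may happen to cover all pairs without a hub. Near $k^*$ both events have probability $n^{-\Theta(n)}$ for a random strategy profile. We must therefore find the constants in both exponents and show that no mixture of the two does better.

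Section~\ref{sec:prelim} gives definitions and background. Section~\ref{sec:count} counts the efficient equilibria. Section~\ref{sec:typical} derives the threshold and shows that, for $k\ge0.4\sqrt{n\ln n}$, efficiency can be replaced by the weaker requirement that no link is wasted. Section~\ref{sec:con} concludes. The proofs of two auxiliary lemmas appear in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

This section introduces the measure of inequality (Section~\ref{sec:ir}), the game (Section~\ref{sec:game}), and the probabilistic tools (Section~\ref{sec:random}).

\subsection{Inequality Ratio}\label{sec:ir}

Earlier work on inequality in network formation has concentrated on extreme equilibria. Laoutaris et al.\ \cite{Laoutaris} bound the ratio between two agents' costs by $2+1/k+o(1)$ in the directed version of our game. Bil\`o et al.\ \cite{Bilo} study this ratio in a tree connection game, and Dwork et al.\ \cite{Dwork} compute a worst-case Gini coefficient in a model of professional networking.

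If agent $i$ has cost $c_i(s)$ in the profile $s$, the \emph{inequality ratio} \cite{JD} of $s$ is
\[
\ir(s)=\frac{\max_i c_i(s)}{\min_i c_i(s)}.
\]
The Nash Inequality Ratio is its maximum over equilibria. Our subject is its distribution.

\subsection{The Undirected Bounded Budget Connections Game}\label{sec:game}

Ehsani et al.\ \cite{Ehsani} introduced the game and bounded the diameter of its equilibria. Alimi et al.\ \cite{Alimi} recently showed that this diameter can be unbounded for positive budgets that differ by at most one. We know of no enumeration of the equilibria. Herings, Seel and Predtetchinski \cite{Herings} count stable networks in a different setting, where the utilities are random.

The agents are $N=\{1,\dots,n\}$, and throughout the paper they have a common budget $1\le k\le(n-1)/2$. Agent $i$ chooses $s_i\subseteq N\setminus\{i\}$ with $|s_i|\le k$. The undirected network $G_s$ has an edge $ij$ whenever $j\in s_i$, and $c_i(s)$ is the sum of the distances from $i$ in $G_s$. We write $\Gamma(i)$ for the neighborhood of $i$. A profile is a \emph{Nash equilibrium} if no agent can lower its cost unilaterally, and \emph{efficient} if it minimizes $\sum_i c_i(s)$.

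A profile is \emph{proper} if it wastes no link: every agent builds exactly $k$ links, and no edge is built by both of its ends. Let $\Omega_k$ be the set of proper profiles.

\begin{fact}[\cite{Ehsani,JD}]\label{fact}
The efficient profiles are the proper profiles of diameter at most two. Each is a Nash equilibrium with $c_i(s)=2(n-1)-\deg(i)$.
\end{fact}

Indeed, $c_i(s)\ge2(n-1)-\deg(i)$ always holds, with equality exactly when $i$ has eccentricity at most two. The proper profiles are those with $nk$ edges, the most possible, and in them no agent can raise its own degree. To obtain one of diameter at most two, take a regular tournament on $2k+1$ agents and let everyone else link to the same $k$ of them.

\subsection{Random Profiles}\label{sec:random}

The extremal theory of sparse graphs of diameter two goes back to Erd\H{o}s, R\'enyi and S\'os \cite{ERS}. The random graph $G(n,p)$ acquires diameter two when $np^2\sim2\ln n$ (see \cite{Bollobas}), which corresponds to $k\sim\sqrt2\,k^*$. F\"uredi and Kim \cite{FK} count graphs of given diameter without restricting the number of edges. Hubs, and transitions between Poisson and localized behavior, are known from the upper tail problem for subgraph counts \cite{LZ,HMS}. Our upper bound is a switching argument, a method that Wormald \cite{Wormald} used for the probability of having no triangles.

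Asymptotics refer to $n\to\infty$ with an arbitrary sequence $k=k(n)$, and \emph{whp} means with probability $1-o(1)$. Unless we say otherwise, $s$ is uniform in $\Omega_k$. Put
\[
L=\ln n,\qquad p=\frac{2k}{n-1},\qquad \lambda=\frac{4k^2}{n},\qquad
\mu=\frac{n^2}{2}e^{-\lambda},\qquad \Lambda=n\ln\frac nk .
\]
For $k\le\sqrt{nL}$ we have $\lambda\le4L$ and $(\frac12-o(1))nL\le\Lambda\le nL$.

A pair of agents is \emph{far} if their distance exceeds two. A \emph{cherry} of the pair $uv$ is a path $uwv$, and $w$ is its \emph{middle}. A pair, adjacent or not, is \emph{thin} if it has at most $4L/\ln L$ cherries.

\begin{lemma}\label{lem:na}
The edge indicators of $G_s$ have mean $p$ and are negatively associated. They remain negatively associated after conditioning on the presence or absence of any edges.
\end{lemma}

\begin{proof}
The mean follows from symmetry. With one variable $x_{ij}$ for each unordered pair, the generating polynomial $\sum_{s\in\Omega_k}\prod_{ij\in G_s}x_{ij}$ is the multi-affine part of $\prod_i e_k(x_{ij}:j\ne i)$, where $e_k$ is the elementary symmetric polynomial. Each factor is stable, meaning that it is nonzero when all variables lie in the open upper half-plane. Products and nonzero multi-affine parts preserve stability \cite{COSW}. A measure with a stable generating polynomial is negatively associated under every such conditioning \cite[Theorem 4.9]{BBL}.
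\end{proof}

Consequently, the probability that given edges are all present, or all absent, is at most the product of the individual probabilities. The usual Chernoff bounds also apply \cite{DR}. In particular,
\begin{equation}\label{eq:tail}
\Pr[\text{at least $x$ of $M$ given pairs are edges}]\le(eMp/x)^x.
\end{equation}

Call $s$ \emph{balanced} if all degrees lie in the interval $2k(1\pm n^{-1/5})$.

\begin{lemma}\label{lem:basic}
Let $k\ge\sqrt n$. Then $s$ is balanced with probability $1-o(1/n)$. Moreover:
\begin{enumerate}
\item If $k\ge\sqrt{nL}$, then $s$ is efficient whp.
\item If $k\le\sqrt{nL}$ and $X$ counts the far pairs, then $\mathbb E[X\mathbf 1_{\rm balanced}]\le(1+o(1))\mu$.
\item If $k\le\sqrt{nL}$ and $\lambda\ge(1-o(1))L$, then with probability at least $1-n^{-1/2+o(1)}$, for all nonadjacent $u,y$, at most four neighbors of $y$ are far from $u$.
\end{enumerate}
\end{lemma}

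We also need properties that survive conditioning on an event of probability $e^{-O(nL)}$. Put $D=\sqrt n\,L$. Call $s$ \emph{tame} if it satisfies (T1) and, when $k\ge\sqrt n/L^2$, also (T2)--(T4).
\begin{itemize}
\item[(T1)] The agents of degree greater than $D$ have degree sum at most $nL^2$.
\item[(T2)] At most $n^{0.9}$ agents have degree greater than $2k+\sqrt n/L$.
\item[(T3)] Some set of at most $2n/L^4$ agents meets every pair with more than $L^7$ cherries.
\item[(T4)] Some set $Z_0$ of at most $\sqrt n\,L^5$ agents meets all but at most $n^{0.1}(\mu+n)$ thin pairs.
\end{itemize}

\begin{lemma}\label{lem:tame}
If $k\le\sqrt{nL}$, then $s$ fails to be tame with probability $e^{-\Omega(nL^2)}$.
\end{lemma}

Lemmas~\ref{lem:basic} and~\ref{lem:tame} are proved in Appendix~\ref{app}.

\section{Counting Efficient Equilibria}\label{sec:count}

For $k\ge\sqrt{nL}$, almost all proper profiles are efficient by Lemma~\ref{lem:basic}. This section treats the smaller budgets.

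\begin{theorem}\label{thm:count}
For $1\le k\le\sqrt{nL}$, the number of efficient Nash equilibria is
\[
|\Omega_k|\exp\bigl(-\min\{\Lambda,\mu\}+o(nL)\bigr).
\]
\end{theorem}

We prove the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:upper} proves the upper bound in a form that also tracks the large degrees.

\subsection{Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:hub}
$\Pr[s\text{ is efficient}]\ge2^{-n}e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Fix a set $M$, and consider the proper profiles in which $M$ is the set of non-neighbors of agent $1$. Let each member of $M$ redirect one of its links to agent $1$. This produces $k^{|M|}$ distinct efficient profiles, each of which arises from at most $n^{|M|}$ of the original ones. Summing over $M$ shows that $|\Omega_k|$ is at most $2^n(n/k)^n$ times the number of efficient profiles.
\end{proof}

\begin{lemma}\label{lem:flat}
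If $k\le\sqrt{nL}$ and $\mu\le nL$, then $\Pr[s\text{ is efficient}]\ge e^{-\mu-o(nL)}$.
\end{lemma}

\begin{proof}
We hold back a few links of each agent and use them to cover the far pairs. The hypothesis gives $\lambda\ge(1-o(1))L$. Put $m=\lceil kL^{-2/3}\rceil$ and $\delta=m/k$, so that
\[
\lambda\delta=\Theta(L^{1/3}),\qquad \lambda\delta^2=o(1),\qquad mk=o(nL).
\]
By Lemma~\ref{lem:basic} and Markov's inequality with factor $1+1/L$, at least a fraction $1/(2L)$ of $\Omega_{k-m}$ is balanced, has the property in Lemma~\ref{lem:basic}(3), and has at most $(\frac12+o(1))n^2e^{-\lambda(1-\delta)^2}$ far pairs. Fix such a profile. Give each far pair $uv$ the \emph{list} of non-edges
\[
\{uw:w\in\Gamma(v)\}\cup\{vw:w\in\Gamma(u)\}.
\]
By the property in Lemma~\ref{lem:basic}(3), each non-edge lies in at most eight lists.

\emph{Covering the far pairs.} Let $q=(1-1/L)m/n$. Add each non-edge independently with probability $2q$, and choose its builder by a fair coin. Let $C$ be the event that every list receives an edge. A list has at least $4(k-m)(1-n^{-1/5})$ members, so it is missed with probability at most $e^{-2\lambda\delta(1-\delta)+o(1)}=o(1)$. Since $(1-\delta)^2+2\delta(1-\delta)=1-\delta^2$, Harris's inequality gives
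\[
\Pr[C]\ge e^{-(1+o(1))\mu}.
\]

\emph{Respecting the budgets.} Fix an agent $y$, a non-edge $f$ at $y$, and the state $\omega$ of all other pairs at $y$. Each list containing $f$ has at least $k$ members that avoid $y$. All these lists therefore receive an edge avoiding $y$ with probability at least $1-8e^{-2qk}\ge1-L^{-2}$. By Harris's inequality again,
\[
\Pr[C\mid\omega,\ f\text{ absent}]\ge(1-L^{-2})\Pr[C\mid\omega,\ f\text{ present}].
\]
Thus $\Pr[f\text{ present}\mid\omega,C]\le2q/(1-L^{-2})$. Given $C$, the number of new edges built by $y$ is dominated by a binomial variable of mean $m/(1+1/L)$, and so is the number built toward $y$. Whp given $C$, both numbers are at most $m$ for every $y$.

Now let the agents in turn bring their number of new links up to $m$, each choosing a uniformly random set of current non-neighbors. Abort if someone has exceeded $m$ new links or if a degree exceeds $3k$. Until then, a given agent is chosen in any one turn with probability at most $2m/n$, so whp nobody is chosen more than $4m$ times. The whole procedure therefore returns an efficient profile with probability at least $\Pr[C]/2$.

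\emph{Counting the outcomes.} Summing over the links that could have been added in the independent stage, we find that any one profile is returned with probability at most
\[
(1-2q)^{\binom n2-nk}\left(\sum_{a=0}^m\binom ma q^a\frac{(m-a)!}{(n-4k)^{m-a}}\right)^{n}
\le e^{-qn^2+O(mk)}\left(\frac{m!}{n^m}e^{qn}\right)^n .
\]
Our fixed profile thus has at least $(n^m/m!)^ne^{-\mu-o(nL)}$ efficient extensions. No member of $\Omega_{k-m}$ has more than $(n^m/m!)^n$ extensions in $\Omega_k$, and every member of $\Omega_k$ extends exactly $\binom km^n$ members of $\Omega_{k-m}$. The lemma follows.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

Call a proper profile \emph{almost efficient} if at most $n/L^4$ agents have eccentricity greater than two. Let $B$ be the set of agents of degree greater than $n/L^3$, and put
\[
\sigma(s)=\sum_{i\in B}\frac{\deg(i)}n,\qquad \kappa(s)=\sum_{i\in B}\left(\frac{\deg(i)}n\right)^2 .
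\]
In a tame profile, $|B|\le L^5$. The quantity $\sigma$ measures the links spent on hubs, while $\kappa$ bounds the proportion of pairs that the hubs cover. The next lemma charges separately for these links and for the remaining pairs. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:switch}
Let $k\le\sqrt{nL}$, and fix constants $\sigma_0\ge0$ and $\kappa_0\in[0,\infty]$. Let $\mathcal A$ be the set of tame, almost efficient profiles with $\sigma(s)\ge\sigma_0$ and $\kappa(s)\le\kappa_0$. Then
\[
\Pr[\mathcal A]\le\exp\bigl(-\sigma_0\Lambda-\min\{(1-\kappa_0)_+\mu,\ 2nL\}+o(nL)\bigr).
\]
\end{lemma}

The idea is to rewire a profile of $\mathcal A$ so that about $(1-\kappa_0)\mu$ chosen pairs become far, while the hubs keep their edges. The chosen pairs are then nearly all the far pairs outside a small exceptional set. The rewiring is therefore easy to undo, and the rewired profiles must greatly outnumber the original ones.

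\begin{proof}
Let $\mathcal H$ be the set of proper profiles in which some set of at most $L^5$ agents has degree sum at least $\sigma_0n$. At least $\sigma_0n-L^{10}$ edges meet such a set. By \eqref{eq:tail} and a union bound,
\begin{equation}\label{eq:H}
\Pr[\mathcal H]\le e^{-\sigma_0\Lambda+o(nL)}.
\end{equation}
Since $\mathcal A\subseteq\mathcal H$, we may assume that $\kappa_0<1$ and, passing to a subsequence, that $\mu=\Omega(nL)$. Put
\[
\nu=(1-\kappa_0)\mu,\qquad t=\lfloor\min\{\nu,2nL\}\rfloor=\Theta(nL).
\]

Let $s\in\mathcal A$. By (T1), the number of cherries whose middle has degree greater than $D$ is at most
\[
\tfrac12\bigl(\kappa_0n^2+nL^2\cdot n/L^3\bigr)=(\kappa_0+o(1))n^2/2.
\]
There are at most $nkD$ other cherries. If $k<\sqrt n/L^2$, this leaves $\Omega(n^2)$ far pairs, which is impossible in an almost efficient profile. So assume $k\ge\sqrt n/L^2$.

Let $Z=Z(s)$ consist of the exceptional agents in (T2)--(T4) and the agents of eccentricity greater than two. Then $|Z|\le4n/L^4$, and all degrees outside $Z$ are at most $2k+\sqrt n/L\le D$. In particular $B\subseteq Z$. Let $U$ be the set of nonadjacent pairs in $N\setminus Z$ that have no common neighbor in $Z$. As $|Z|(n+D^2)+nk=o(n^2)$, we have
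\[
|U|\ge(1-\kappa_0-o(1))n^2/2.
\]
Each pair in $U$ has at most $L^7$ cherries, all disjoint from $Z$. Each edge lies in cherries of at most $2D$ pairs of $U$.

\emph{The rewiring.} Give each agent $k$ numbered slots to hold its links. This multiplies the size of every set of proper profiles by $(k!)^n$ and changes no probability. Apply the following random procedure to $s$.
\begin{enumerate}
\item Choose $t$ distinct pairs of $U$ in succession. Each is uniform subject to two rules: no edge lies in cherries of two chosen pairs, and no agent lies in more than $\lceil n^{0.1}\rceil$ chosen pairs. Call the members of a chosen pair \emph{partners}.
\item From each cherry of each chosen pair, delete one of the two edges, using independent fair coins.
\item Refill the emptied slots in a fixed order. Each new target is uniform among those that create a new edge, keep all chosen pairs far, and have so far been targets in this step fewer than $n^{0.4}$ times.
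\end{enumerate}
In Step~1, at most $t+4tL^7D+2tn^{0.9}=o(n^2)$ pairs are excluded at any time. Each possible choice thus has conditional probability at most
\[
\rho=\frac{2+o(1)}{(1-\kappa_0)n^2}.
\]
A given pair is chosen with probability at most $t\rho=O(L/n)$, and two given pairs with probability at most $(t\rho)^2$.

During Step~3, degrees outside $Z$ stay below $2k+2\sqrt n/L$. The owner $y$ of an emptied slot lies outside $Z$. It need only avoid itself, its neighbors, its partners, the neighbors of its partners, the partners of its neighbors, and at most $tL^7/n^{0.4}$ overused targets. These are fewer than $n^{0.7}$ agents. A run of the procedure that deletes $J\le tL^7$ edges therefore has probability at most
\begin{equation}\label{eq:run}
\rho^t\,2^{-J}(n-n^{0.7})^{-J}\le\rho^t(2n)^{-J}e^{o(n)}.
\end{equation}
No edge at $Z$ is deleted, so the resulting profile $s'$ lies in $\mathcal H$.

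\emph{Few other pairs become far.} Call an edge \emph{touched} if it lies in a cherry of a chosen pair. A given edge is touched with probability at most $2Dt\rho=O(L^2/\sqrt n)$. Every pair in $N\setminus Z$ has a path of length at most two in $G_s$. By (T4), the expected number of thin pairs in $N\setminus Z$ that become far is at most $n^{0.1}(\mu+n)\cdot O(L^2/\sqrt n)=o(\nu)$.

Now consider a pair $xz$ in $N\setminus Z$ that is not thin. It cannot become far if it has a common neighbor in $Z$. Otherwise fix two common neighbors $w,w'\notin Z$. For $xz$ to become far, both $xwz$ and $xw'z$ must contain a touched edge. Two different chosen pairs are responsible for this with probability at most $(4Dt\rho)^2=O(L^4/n)$. If a single pair is responsible, it contains an end of each of the two touched edges. So it either lies in $\{x,z,w,w'\}$, or consists of one of $x,z$ and a common neighbor of $w$ and $w'$. By (T3) there are $O(L^7)$ such pairs. Both cherries therefore contain a touched edge with probability $O(L^8/n)$.

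Condition on an outcome of Step~1 in which $xz$ is not chosen. The two edges of a cherry of $xz$ are not governed by the same coin, so the cherry survives Step~2 with probability at least $1/4$. Each coin governs two edges, so each cherry of $xz$ shares a coin with at most two others. We can thus find at least a third of these cherries whose survival events are independent. All of them are destroyed with probability at most $(3/4)^{4L/(3\ln L)}=L^{-\omega(1)}$. Summing over $xz$, the expected number of unchosen, non-thin pairs in $N\setminus Z$ that become far is $o(n)$.

By Markov's inequality there is an integer $Y=o(\nu)$, independent of $s$, such that with probability at least $1/2$ the profile $s'$ has at most $t+Y$ far pairs in $N\setminus Z$. Call these runs \emph{successful}.

\emph{Undoing the rewiring.} We sum \eqref{eq:run} over all successful runs from all $s\in\mathcal A$. To specify a run, first give $s'$, then $Z$ (at most $2^n$ options), and then the sequence of chosen pairs (at most $\prod_{i=1}^t(Y+i)$ options). Next give the former middles of each chosen pair $uv$. In $G_{s'}$ each former middle is adjacent to exactly one of $u$ and $v$, and this identifies the deleted edge. Finally, say which of the $2k$ slots at the ends of that edge held it. These data determine $s$ and the run.

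For a single chosen pair, the sum of the weights $(2n)^{-j}$ over all choices of $j$ middles and their slots, and over all $j$, is at most
\[
\left(1+\frac{2k}{2n}\right)^{\deg_{s'}(u)+\deg_{s'}(v)}
\le\exp\left(\frac kn\Bigl(4k+\frac{4\sqrt n}L\Bigr)\right)=e^{\lambda+o(1)}.
\]
Since $\rho e^\lambda=(1+o(1))/\nu$ and $t\le\nu$, we obtain
\[
\tfrac12\Pr[\mathcal A]\le\Pr[\mathcal H]\,e^{o(nL)}\prod_{i=1}^t\frac{Y+i}{\nu}
\le\Pr[\mathcal H]\,e^{o(nL)}\prod_{i=1}^t\left(\frac it+\frac Y\nu\right).
\]
The last product is $e^{-(1-o(1))t}$, because $Y/\nu\to0$ and $\int_0^1\ln x\,dx=-1$. Together with \eqref{eq:H}, this proves the lemma.
\end{proof}

Put $\beta=\min\{\mu/\Lambda,2\}$ and $I(s)=\sigma(s)+\beta(1-\kappa(s))_+$. Since $\kappa+\beta(1-\kappa)_+\ge\min\{1,\beta\}$ for every $\kappa\ge0$,
\begin{equation}\label{eq:I}
I(s)\ \ge\ \min\{1,\beta\}+\sigma(s)-\kappa(s)\ \ge\ \min\{1,\beta\}.
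\end{equation}

\begin{corollary}\label{cor}
Let $k\le\sqrt{nL}$ and $0\le a=a(n)\le2$. The probability that $s$ is tame and almost efficient with $I(s)\ge a$ is at most $e^{-a\Lambda+o(nL)}$.
\end{corollary}

\begin{proof}
For profiles with $\sigma(s)\ge2$, apply Lemma~\ref{lem:switch} with $\sigma_0=2$ and $\kappa_0=\infty$. For the others, fix $\eta>0$, and round $\sigma(s)$ down and $\kappa(s)$ up to multiples of $\eta$. This gives a bounded number of classes and lowers $I(s)$ by at most $3\eta$. Apply the lemma to each class, using $\beta\Lambda\le\min\{\mu,2nL\}$, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The lower bound is Lemma~\ref{lem:hub} if $\Lambda\le\mu$, and Lemma~\ref{lem:flat} otherwise. The upper bound follows from Lemma~\ref{lem:tame}, inequality \eqref{eq:I}, and Corollary~\ref{cor} with $a=\min\{1,\beta\}$.
\end{proof}

\section{Equality in Typical Equilibria}\label{sec:typical}

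We now turn these counts into statements about costs. Section~\ref{sec:eff} treats efficient equilibria (Theorem~\ref{thm:eff}), and Section~\ref{sec:proper} treats proper equilibria (Theorem~\ref{thm:proper}).

\subsection{Efficient Equilibria}\label{sec:eff}

\begin{theorem}\label{thm:eff}
Let $1\le k\le(n-1)/2$, and let $s$ be a uniformly random efficient Nash equilibrium. Then whp one of the following holds.
\begin{itemize}
\item[\rm(H)] One agent has degree $(1-o(1))n$, all others have degree $o(n)$, and $\ir(s)=2-o(1)$.
\item[\rm(E)] Every agent has degree $2k+o(n)$, and $\ir(s)=1+o(1)$.
\end{itemize}
Moreover, for every fixed $\varepsilon>0$:
\begin{enumerate}
\item When $k\le k^*-\varepsilon\sqrt{n/\ln n}$, alternative {\rm(H)} holds whp.
\item When $k\ge k^*+\varepsilon\sqrt{n/\ln n}$, alternative {\rm(E)} holds whp.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge\sqrt{nL}$, almost all proper profiles are efficient and balanced, and Fact~\ref{fact} gives (E). So let $k\le\sqrt{nL}$. Comparing Lemma~\ref{lem:tame} and Corollary~\ref{cor} with the lower bound in Theorem~\ref{thm:count}, we find that whp
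\begin{equation}\label{eq:min}
I(s)\le\min\{1,\beta\}+o(1).
\end{equation}
Hence $\sigma(s)\le1+o(1)$, and \eqref{eq:I} gives $\sigma(s)-\kappa(s)=o(1)$.

Let $\xi n$ be the maximum degree. Then $\kappa(s)\le\xi\sigma(s)$ and $\xi\le\sigma(s)+L^{-3}$. It follows that $\sigma(s)(1-\xi)=o(1)$, which leaves two cases.
\begin{itemize}
\item If $\xi=1-o(1)$, then $\sigma(s)=1+o(1)$, so all other degrees are $o(n)$. Fact~\ref{fact} gives (H). Here $I(s)=1+o(1)$, so \eqref{eq:min} forces $\beta\ge1-o(1)$.
\item If $\sigma(s)=o(1)$, then all degrees are $o(n)$. Fact~\ref{fact} gives (E). Here $I(s)=\beta+o(1)$, so \eqref{eq:min} forces $\beta\le1+o(1)$.
\end{itemize}
It remains to compare $\beta$ with $1$. Put
\[
\theta=\frac{2\mu}{nL}=\exp\left(\frac{4\bigl((k^*)^2-k^2\bigr)}n\right).
\]
If $\theta\ge4$, then $\beta=2$. Otherwise $k=n^{1/2+o(1)}$, so $\Lambda\sim nL/2$ and $\beta=\min\{\theta,2\}+o(1)$. Finally, $\theta$ decreases with $k$ and equals $e^{\mp4\varepsilon+o(1)}$ at $k=k^*\pm\varepsilon\sqrt{n/L}$.
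\end{proof}

\subsection{Proper Equilibria}\label{sec:proper}

The threshold is not a product of the efficiency requirement. Since $k^*\sim0.5\sqrt{n\ln n}$, the next theorem covers both sides of it.

\begin{theorem}\label{thm:proper}
For $0.4\sqrt{n\ln n}\le k\le(n-1)/2$, all conclusions of Theorem~\ref{thm:eff} hold when $s$ is a uniformly random proper Nash equilibrium.
\end{theorem}

The proof rests on two consequences of best responses.

\begin{lemma}\label{lem:br}
Let $0.4\sqrt{nL}\le k\le\sqrt{nL}$ with $n$ large, and let $s$ be a proper Nash equilibrium.
\begin{enumerate}
\item Every agent $u$ has $c_u(s)=2(n-1)-\deg(u)+o(n)$.
\item If $s$ is tame, then it is almost efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
In both deviations below, $u$ omits links to agents that are already its neighbors and spends any remaining links on arbitrary non-neighbors. Its degree is thus unchanged. Note that every closed neighborhood in $G_s-u$ has at least $k$ members.

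For the first part, take a maximal family of disjoint closed neighborhoods in $G_s-u$. Linking to its at most $n/k\le k/2$ centers puts everyone within distance three of $u$. Linking also to $\lfloor k/2\rfloor$ random agents leaves, in expectation, at most $ne^{-\lfloor k/2\rfloor k/n}=o(n)$ agents at distance three. Some deviation therefore costs $2(n-1)-\deg(u)+o(n)$. The matching lower bound holds in every profile.

For the second part, we have $\lambda\ge0.64L$ and so $\mu\le n^{1.36}$. By (T4), all but $4n^{0.97}$ agents $u\notin Z_0$ form a thin pair with at most $n^{0.49}$ agents outside $Z_0$. It suffices to show that each such $u$ has eccentricity at most two.

Let $u$ drop a random set of $\lfloor k/\sqrt L\rfloor=\Omega(\sqrt n)$ of its links. A pair $uz$ that is not thin loses all its cherries with probability at most $(L^{-1/2})^{4L/\ln L}=n^{-2}$. Fix a choice of dropped links for which no such pair does.

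Next, $\lceil7(n/k)\ln L\rceil=o(\sqrt n)$ random agents of $G_s-u$ miss a given closed neighborhood with probability at most $L^{-7}$. Some set of at most this size therefore dominates all but $\sqrt n/L^2$ members of $Z_0$. Let $u$ link to that set, to the undominated members of $Z_0$, and to all $z\notin Z_0$ for which $uz$ is thin in $G_s$. This takes $o(\sqrt n)$ links, which $u$ can afford. It now has eccentricity at most two and cost $2(n-1)-\deg(u)$. Since $s$ is an equilibrium, $u$ had that cost already.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
The proper equilibria include the efficient profiles. For $k\ge\sqrt{nL}$ the latter make up almost all of $\Omega_k$, so Theorem~\ref{thm:eff} applies. For smaller $k$, Theorem~\ref{thm:count} bounds the number of proper equilibria from below, and Lemma~\ref{lem:br}(2) lets us apply Corollary~\ref{cor} to the tame ones. Thus \eqref{eq:min} holds whp. The rest of the proof of Theorem~\ref{thm:eff} goes through with Lemma~\ref{lem:br}(1) in place of Fact~\ref{fact}.
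\end{proof}

\section{Discussion and Conclusions}\label{sec:con}

Counting refines the picture of scarcity and inequality given in \cite{JD}. Among efficient equilibria, equality is possible at budgets of order $\sqrt n$, but near-equality becomes typical only at budgets larger by a factor of order $\sqrt{\ln n}$. Until then, raising the budget has no first-order effect on the typical inequality ratio. The change occurs while efficient equilibria are still extremely rare: at $k^*$ they form a fraction $n^{-(1/2+o(1))n}$ of the proper profiles.

Theorem~\ref{thm:eff} covers every budget up to $(n-1)/2$, but Theorem~\ref{thm:proper} does not. We have not counted the inefficient equilibria for $k<0.4\sqrt{n\ln n}$, where the deviation in Lemma~\ref{lem:br}(2) eventually becomes too expensive. We expect that a hub is typical there too. Our results also concern only the uniform distribution. Whether a natural best-response dynamic exhibits the same threshold remains open.

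\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Balance follows from the Chernoff bound. If $k>0.3n$, a balanced profile has minimum degree greater than $n/2$ and is efficient. So assume $k\le0.3n$.

By negative association, conditioning on absent edges cannot lower the probability of any other edge. Conditioning on $r$ present edges cannot raise the probability of any other edge. Since the number of edges is fixed, it lowers these probabilities by at most $r$ in total. By Lemma~\ref{lem:na}, these statements remain true after earlier conditioning on edges.

Fix $u$ and a set $S\not\ni u$ of size $d\in2k(1\pm n^{-1/5})$, and let $R=N\setminus(S\cup\{u\})$. Condition first on the presence of the $d$ edges from $u$ to $S$. By symmetry, each of the $d|R|$ pairs between $S$ and $R$ remains an edge with probability at least $p-1/|R|\ge p-3/n$. Conditioning further on $\Gamma(u)=S$ preserves this bound. Each $v\in R$ is then far from $u$ with probability at most $e^{-d(p-3/n)}$. This is at most $n^{-4+o(1)}$ if $k\ge\sqrt{nL}$, and at most $e^{-\lambda+o(1)}$ if $k\le\sqrt{nL}$. The first two items follow.

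For the third item, fix $u$, $y$ and a set $T$ of five other agents. We have $\Pr[T\subseteq\Gamma(y)]\le p^5$. Condition on this event and on $\Gamma(u)=S$, where $S$ is as above and disjoint from $T\cup\{y\}$. The expected number of edges between $S$ and $T$ is at least $5\lambda-5-o(1)$, so there are none with probability $O(e^{-5\lambda})$. A union bound gives $O(n^7p^5e^{-5\lambda})\le n^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
\emph{Property (T1).} Suppose the agents of degree greater than $D$ form a set $H$ with degree sum $x>nL^2$. Then $|H|\le x/D$, and at least $x/2$ edges meet $H$. For given $H$ and $x$, inequality \eqref{eq:tail} bounds the probability by $(2enp/D)^{x/2}\le e^{-x}$. Sum over $x$ and the $2^n$ sets $H$.

\emph{Property (T2).} The degree sum of a fixed set $A$ of $\lceil n^{0.9}\rceil$ agents is a sum of edge indicators with weights at most two. It exceeds its mean $2k|A|$ by $|A|\sqrt n/L$ with probability at most $\exp(-n^{1.4-o(1)})$. Sum over $A$.

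\emph{Property (T3).} If (T3) fails, there are $a=\lceil n/L^4\rceil$ disjoint pairs with more than $L^7$ cherries each. An edge lies in at most two of these cherries, so $x=\lceil aL^7/3\rceil$ of them are pairwise edge-disjoint. This has probability at most
\[
n^{2a}\binom{an}{x}p^{2x}\le n^{2a}\left(\frac{3enp^2}{L^7}\right)^x\le e^{-x}.
\]

\emph{Property (T4).} If $\lambda<L/20$, then $n^{0.1}\mu>n^2$ and there is nothing to prove. Assume $\lambda\ge L/20$. We first show that every graph event $\mathcal G$ satisfies
\begin{equation}\label{eq:transfer}
\Pr[G_s\in\mathcal G]\le e^{O(nL)}\Pr[G(n,p)\in\mathcal G].
\end{equation}
Let the agents in turn choose a uniform $k$-set of other agents that have not chosen them, and abort if anyone is chosen more than $4k$ times. Until then, a given agent is chosen in each turn with probability at most $2k/n$, so whp there is no abort. Each completed outcome has probability at most $\binom{n-1-4k}{k}^{-n}$. Hence
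\[
|\Omega_k|\ge\frac12\binom{n-1-4k}{k}^n\ge\left(\frac{en}k\right)^{nk}e^{-O(nL)}.
\]
A graph with $nk$ edges comes from at most $2^{nk}$ proper profiles, and its probability in $G(n,p)$ is at least $(2k/(en))^{nk}e^{-O(nL)}$. This proves \eqref{eq:transfer}.

We now work in $G(n,p)$ and use Janson's inequality \cite[Theorem 2.14]{JLR}. It states that if $W$ counts the members of a family of edge sets that are present, then for $0<\gamma<1$,
\[
\Pr[W\le\gamma\,\mathbb EW]\le\exp\bigl(-(1-\gamma+\gamma\ln\gamma)(\mathbb EW)^2/\overline\Delta\bigr).
\]
Here $\overline\Delta$ is the sum, over ordered pairs of intersecting (possibly equal) members, of the probability that both are present.

Put $f=\lceil nL^2\rceil$ and $D_0=\lceil\sqrt n/L^2\rceil$. Call a sequence of $f$ distinct pairs \emph{spread} if no agent lies in more than $D_0$ of them. Let $W$ count the cherries of the pairs in a fixed spread sequence. Then $\mathbb EW\sim\lambda f$. Each potential cherry shares an edge with at most $4D_0$ others, so $\overline\Delta\le(1+4D_0p)\mathbb EW\sim\mathbb EW$. If all the pairs are thin, then $W\le4fL/\ln L=o(\mathbb EW)$, which has probability at most $e^{-(1-o(1))\lambda f}$. The expected number of spread sequences of thin pairs is therefore at most $(\mu n^{o(1)})^f$.

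Suppose (T4) fails, and build such a sequence one pair at a time. At each step at most $2f/D_0\le\sqrt n\,L^5$ agents already lie in $D_0$ pairs. There are thus at least $n^{0.1}(\mu+n)-f\ge n^{0.1}\mu$ options, and at least $(n^{0.1}\mu)^f$ sequences in all. By Markov's inequality this has probability at most $n^{-(0.1-o(1))f}=e^{-\Omega(nL^3)}$ in $G(n,p)$. Inequality \eqref{eq:transfer} completes the proof.
\end{proof}

\end{document}
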